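\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{The largest distance covariance with a scalar response, and functional dimension reduction without truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional sufficient dimension reduction through distance covariance maximizes a nonconcave criterion over the leading principal components of the predictor. We ask what the method computes when no component is discarded. The question leads to an extremal problem: how large can the distance covariance between a given real response and a variable of unit variance be? We solve this problem for every integrable response. Even among Hilbert space valued variables, the maximizer is unique up to isometry and is one-dimensional. It is a bounded monotone function of the response, it has an atom at each end of its range, and one isotonic regression computes it. The untruncated estimator of a single direction therefore has a closed form, and positive fractions of its fitted values coincide. For Gaussian predictors with any spectrum, we also find the asymptotic correlation of this estimator with the central subspace. The estimator diverges in $L_2$. Provided that the transformed response is correlated with the predictor, its correlation with the central subspace tends to one exactly when the eigenvalues satisfy $j\lambda_j=o(\sum_{i>j}\lambda_i)$.
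\end{abstract}

\section{Introduction}

Many regression problems have a curve $X$, such as an absorbance spectrum, as the predictor of a real response $Y$. Functional sufficient dimension reduction, which goes back to \cite{FY}, looks for a few functions $\eta_1,\ldots,\eta_K$ in $\HH=L_2([0,1])$ such that
\begin{equation}\label{model}
Y\perp\!\!\!\perp X\mid\big(\langle\eta_1,X\rangle,\ldots,\langle\eta_K,X\rangle\big).
\end{equation}
The smallest span of such functions is the central subspace $S_{y|x}$. Following the multivariate method of \cite{SY13,SY16}, Yang and Xu \cite{YX} estimate it with the squared distance covariance $\V^2$ of \cite{SRB}. Their estimator of a single direction, which is also the first step of their algorithm for any $K$, solves
\begin{equation}\label{opt}
\max\Big\{\V_n^2(\langle\beta,X\rangle,Y):\ \beta\in\mathrm{span}(\widehat\phi_1,\ldots,\widehat\phi_D),\ \langle\beta,\widehat\Sigma\beta\rangle=1\Big\}.
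\end{equation}
Here $\V_n^2$ is computed from the empirical distribution of $n$ observations, and the $\widehat\phi_j$ are the eigenfunctions of the sample covariance operator $\widehat\Sigma$.

Yang and Xu stress that no covariance operator is inverted, and their consistency theorem \cite[Theorem 3.1]{YX} puts no upper limit on the growth of $D$. It is then natural to ask what \eqref{opt} returns if we do not truncate at all. For a quadratic criterion such a question is easy; for instance, unsmoothed functional canonical correlation always finds a perfect correlation \cite{LMS}. Distance covariance is neither quadratic nor concave. Since $n$ generic curves can produce any centered vector of fitted values, we have to solve
\begin{equation}\label{extremal}
\max\big\{\V^2(Z,Y):\ E\|Z-EZ\|^2=1\big\}
\end{equation}
over all $Z$ jointly distributed with $Y$. Moreover, the solution must cover every empirical distribution of $Y$, so no shape restriction is available. The obvious candidate, the standardized response, is in general not optimal.

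The sharp upper bounds on distance covariance that we know of let both marginals vary. Lyons \cite{Lyons} gave a bound in terms of mean distances, and \c{C}amk{\i}ran \cite{Cam} gave one in terms of diameters. Edelmann, Richards and Vogel \cite{ERV} proved $\V^2(Z,Z)\le E\|Z-EZ\|^2$, with equality for a symmetric two-point law, which answered a question of Sz\'ekely. With the Cauchy--Schwarz inequality, their result bounds \eqref{extremal} by $\V(Y,Y)$. This is the best earlier bound for a given response that we are aware of, and it can be too large by an arbitrary factor. A related maximization over free features was treated by iterative methods in \cite{VTE}, and a different limitation of dependence maximization, in feature selection, was found in \cite{LR}.

In this article we solve \eqref{extremal} for every integrable $Y$. We construct an explicit monotone transformation $W=w(Y)$ and prove that
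\[
\V^2(Z,Y)\le\tfrac12E\big(\|Z-Z'\|\,|W-W'|\big)
\]
for every Hilbert space valued $Z$, with equality at $Z=W$. Throughout, primes on random variables denote an independent copy. If $Z$ were known to be monotone in $Y$, the maximizer could be found by Moriguti's method of convex minorants \cite{Mor}. The difficulty is to exclude all other $Z$. Rearrangement does not do this, because a monotone rearrangement can decrease distance covariance (Section \ref{examples}).

The inequality gives a closed form for the untruncated estimator. It shows that the fitted values pile up at two points even for a continuous response, an effect familiar from high-dimensional classification \cite{AM}. It also identifies the estimator as a minimum norm interpolator, so that its accuracy can be studied with the ideas developed for such interpolators in \cite{BLLT,HMRT,CM}.

Section \ref{method} solves the extremal problem. Section \ref{estimation} treats the estimator and Section \ref{examples} works out examples. Section \ref{conclusion} says what remains open, and the Appendix contains the proofs.

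\section{Methodology}\label{method}

\subsection{Distance covariance}

Let $Y$ be real and nonconstant with $E|Y|<\infty$. Let $Z$ take values in a separable Hilbert space with $E\|Z\|<\infty$, and write $\sigma^2(Z)=E\|Z-EZ\|^2$. With $d(y)=E|y-Y|$, the squared distance covariance \cite{SRB,Lyons} is
\begin{equation}\label{def}
\V^2(Z,Y)=E\big\{\|Z-Z'\|\,B(Y,Y')\big\},\qquad B(y,y')=|y-y'|-d(y)-d(y')+Ed(Y).
\end{equation}
The expectation exists because $|B(y,y')|\le2\min\{d(y),d(y')\}$.

Let $F$ and $Q$ be the distribution and quantile functions of $Y$. After enlarging the probability space if necessary, we have $Y=Q(U)$ with $U$ uniform on $(0,1)$. For an event $A$, put
\[
G_A(v)=P(A,\ U\le v)-vP(A),\qquad \Psi(A)=4\int_{(0,1)}G_A(v)^2\,dQ(v).
\]
Substituting $|x-x'|=\int(1\{x\le t\}-1\{x'\le t\})^2dt$ in \eqref{def} gives, for real $Z$, the known representation (see \cite{Berg})
\begin{equation}\label{layer}
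\V^2(Z,Y)=4\iint\mathrm{cov}\big(1\{Z\le z\},1\{Y\le y\}\big)^2\,dy\,dz=\int\Psi(\{Z\le z\})\,dz.
\end{equation}

\subsection{A transformation of the response}

Let $k(u,v)=\min(u,v)-uv$ and define
\begin{equation}\label{psi}
\psi(u)=\Psi(\{U\le u\})=4\int_{(0,1)}k(u,v)^2\,dQ(v),\qquad 0\le u\le1.
\end{equation}
Let $\overline\psi$ be the least concave majorant of $\psi$, and let $h$ be minus its left derivative. We set
\[
W=h(U),\qquad M=(EW^2)^{1/2}.
\]

\begin{proposition}\label{shape}
\begin{enumerate}
\item[(i)] $W=w(Y)$ almost surely for a bounded nondecreasing function $w$. Moreover $EW=0$ and $\V^2(W,Y)=M^2>0$.
\item[(ii)] $W$ has an atom at each end of its range. Their masses are the largest maximizers over $(0,1]$ of $\psi(u)/u$, for the lower end, and of $\psi(1-u)/u$, for the upper end.
\item[(iii)] If quantile functions $Q_n$ converge to $Q$ in $L_1$, the corresponding $h_n$ converge to $h$ in $L_2$. The two ratios in (ii) converge uniformly.
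\end{enumerate}
\end{proposition}

Thus $w$ is constant on both tails of $Y$, and the distribution of $Y$ determines where the constant parts begin.

\subsection{The largest distance covariance}

The following theorem is our main result.

\begin{theorem}\label{main}
For every integrable $Z$ with values in a separable Hilbert space,
\begin{equation}\label{ineq}
\V^2(Z,Y)\le\tfrac12E\big(\|Z-Z'\|\,|W-W'|\big)\le M\sigma(Z).
\end{equation}
If $\sigma(Z)<\infty$, then $\V^2(Z,Y)=M\sigma(Z)$ if and only if $Z=a+Wb$ almost surely for some constant vectors $a$ and $b$.
\end{theorem}

Theorem \ref{main} says that the value of \eqref{extremal} is $M$ in every dimension, and that every maximizer lies on a line. It also controls near-maximizers. If $\sigma(Z)=1$, expanding the square and using the first inequality gives
\[
E\Big(\|Z-Z'\|-\frac{|W-W'|}{M}\Big)^2\le4\Big(1-\frac{\V^2(Z,Y)}{M}\Big).
\]

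For real $Z$, problem \eqref{extremal} is equivalent to least squares unidimensional scaling \cite{Def} of the signed dissimilarities $B(Y,Y')$. The first inequality replaces them by the distances $|W-W'|/2$, for which the scaling problem is trivial, without changing the optimal value.

\section{Estimation}\label{estimation}

\subsection{The estimator without truncation}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be a sample whose responses are not all equal. The operator $\widehat\Sigma$, defined with divisor $n$, has rank at most $n-1$. Hence $D=n-1$ in \eqref{opt} means that nothing is truncated.

Let $\psi_n$ be the function \eqref{psi} of the empirical distribution of the responses,
\[
\psi_n(u)=4\sum_{j=1}^{n-1}k(u,j/n)^2\,(Y_{(j+1)}-Y_{(j)}).
\]
Consider the following algorithm.
\begin{enumerate}
\item Sort the responses and compute $n\{\psi_n((i-1)/n)-\psi_n(i/n)\}$ for $i=1,\ldots,n$.
\item Take the nondecreasing isotonic regression of this sequence, and assign its $i$th entry to the observation with the $i$th smallest response. Call the resulting vector $\widehat{\bm W}=(\widehat W_1,\ldots,\widehat W_n)^T$, and put $\widehat M^2=n^{-1}\sum_i\widehat W_i^2$.
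\item Let $\mathbf G^+$ be the Moore--Penrose inverse of the Gram matrix of the centered curves, and set
\[
\widehat\eta_n=\widehat M^{-1}\sum_{i=1}^n(\mathbf G^+\widehat{\bm W})_i\,(X_i-\overline X).
\]
\end{enumerate}
With cumulative sums and the pool-adjacent-violators algorithm, the first two steps take $O(n\log n)$ operations.

\begin{theorem}\label{closed}
Suppose that $X_1,\ldots,X_n$ are affinely independent.
\begin{enumerate}
\item[(i)] For $D=n-1$, the solutions of \eqref{opt} are exactly $\pm\widehat\eta_n$. The maximum is $\widehat M$, and the fitted values are $\langle\widehat\eta_n,X_i-\overline X\rangle=\widehat W_i/\widehat M$.
\item[(ii)] Under i.i.d.\ sampling, almost surely, every limit point of the fraction of observations tied at the smallest fitted value is a maximizer of $\psi(u)/u$, and is therefore positive. The same holds for the largest fitted value and $\psi(1-u)/u$.
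\end{enumerate}
\end{theorem}

The fitted values do not depend on the curves at all. Taking $D>n-1$ only permits an additional component orthogonal to all centered curves. This leaves the fitted values unchanged and can only increase the norm of the estimator.

\subsection{Asymptotic behavior}

We next ask how much $\widehat\eta_n$ tells us about $S_{y|x}$. Write $\langle f,g\rangle_\Sigma=\langle f,\Sigma g\rangle$, where $\Sigma$ is the covariance operator of $X$.

\begin{condition}\label{gauss}
The observations are i.i.d., and $X$ is Gaussian with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and a complete system of eigenfunctions $\phi_j$. Model \eqref{model} holds with a $\Sigma$-orthonormal basis $\eta_1,\ldots,\eta_K\in\HH$ of $S_{y|x}$.
\end{condition}

Let $\xi=(\langle\eta_l,X-EX\rangle)_{l\le K}$. We measure accuracy by the multiple correlation between the estimated index and $\xi$ on a new curve,
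\[
R_n=\Big(\sum_{l=1}^K\langle\widehat\eta_n,\eta_l\rangle_\Sigma^2\Big)^{1/2}\Big/\|\widehat\eta_n\|_\Sigma .
\]
The response enters its limit only through
\[
\rho=|E(W\xi)|/M,
\]
the multiple correlation between $W$ and $\xi$. Since $W$ is bounded and $\xi$ is Gaussian, we always have $\rho<1$. The predictor enters through the numbers $\kappa_n>0$, $q_n\in(0,1)$ and $\nu_n$ defined by
\[
\sum_j\frac{\lambda_j}{\lambda_j+\kappa_n}=n-1,\qquad q_n=\frac1{n-1}\sum_j\Big(\frac{\lambda_j}{\lambda_j+\kappa_n}\Big)^2,\qquad\nu_n=\frac{q_n}{1-q_n}.
\]

\begin{theorem}\label{asym}
Under Condition \ref{gauss}, $1/\|\widehat\eta_n\|=O_P(n^{-1/2})$. If in addition $\rho>0$, then
\[
R_n^2-\frac{\rho^2}{\rho^2+(1-\rho^2)\nu_n}\toP0 .
\]
\end{theorem}

Gaussian predictors satisfy the assumption of \cite[Theorem 3.1]{YX}. The first assertion therefore shows that the $L_2$ consistency stated there needs a restriction on the growth of $D$, already for $K=1$. For prediction, the need for truncation depends on the spectrum.

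\begin{corollary}\label{cor}
Assume Condition \ref{gauss} and $\rho>0$.
\begin{enumerate}
\item[(i)] $R_n\toP1$ if and only if $j\lambda_j/\sum_{i>j}\lambda_i\to0$.
\item[(ii)] If $\lambda_j\sim cj^{-\alpha}$ with $\alpha>1$, then $R_n^2\toP\rho^2/\{\rho^2+(\alpha-1)(1-\rho^2)\}$.
\end{enumerate}
\end{corollary}

The quantity $\nu_n$ is the known variance factor of minimum norm least squares \cite{HMRT,CM}. That slow eigenvalue decay makes interpolation harmless is due to \cite{BLLT}, and the behavior of $\nu_n$ under the conditions of Corollary \ref{cor} was studied in \cite{Mall,ZSVS}. We claim no novelty for these facts. The new point is that they govern \eqref{opt}, with $1-\rho^2$ in the role of the noise variance. This term is created by the criterion and is positive even when the model has no noise. The Appendix proves the version of the variance formula that we need, with no regularity assumption on the spectrum.

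\section{Examples}\label{examples}

\subsection{Responses}

\emph{Uniform response.} For $Y$ uniform on $[0,1]$ we have $\psi(u)=\frac43u^2(1-u)^2$. The ratio $\psi(u)/u$ is largest at $u=1/3$, and $\psi$ is concave on $[1/3,2/3]$. Hence
\[
w(y)=\begin{cases}-16/81,&y\le1/3,\\ \frac83\,y(1-y)(2y-1),&1/3\le y\le2/3,\\ 16/81,&y\ge2/3,\end{cases}
\qquad M^2=\frac{7072}{229635}.
\]
The maximum is $M\approx0.175$. The standardized response gives $0.154$, and the earlier bound is $\V(Y,Y)\approx0.211$. In large samples, one third of the fitted values coincide at the bottom and another third at the top.

\emph{Binary response.} If $Y$ is Bernoulli with parameter $p$, then $M=4\{p(1-p)\}^{3/2}$ and $\V(Y,Y)=2p(1-p)$. The ratio $M/\V(Y,Y)$ tends to zero with $p$.

\emph{Failure of rearrangement.} Let $Y$ take the values $-1,0,1$ with probabilities $p,1-2p,p$, where $p<1/4$. Then $\V^2(|Y|,Y)=8p^2(1-2p)^2$. A variable with the law of $|Y|$ that is coupled monotonically with $Y$ gives only $\psi(2p)=4p^2(1-2p)^2+16p^4$. The monotonicity in Theorem \ref{main} thus depends on the freedom to change the law of $Z$.

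\subsection{Predictors}

Suppose that $K=1$ and $Y=f(\xi)+\varepsilon$, with $f$ increasing and independent Gaussian noise. Then $E(W\mid\xi)$ is strictly increasing, so $\rho>0$. This covers the first simulation model of \cite{YX}.

Those simulations use Brownian motion, for which $\alpha=2$, and Corollary \ref{cor} reduces to $R_n\toP\rho$. For $Y=1\{\xi>0\}$ the limit is $\sqrt{2/\pi}$. It is below one even for the exact linear model $Y=\xi$.

If $\lambda_j=j^{-1}\log^{-2}(j+1)$, then $R_n\toP1$ whenever $\rho>0$. If $\lambda_j=e^{-j}$, then $1-q_n=O(1/n)$ and $R_n\toP0$.

\section{Concluding remarks}\label{conclusion}

We have found the largest distance covariance with an arbitrary integrable real response under a variance constraint, together with all maximizers. This gives the exact untruncated estimator of one direction and, for Gaussian curves, its asymptotic accuracy.

For $K\ge2$ directions, Theorem \ref{main} solves the joint problem when the trace of $\mathrm{cov}(Z)$ is fixed. Under the stronger constraint $\mathrm{cov}(Z)=I_K$ used in \cite{YX}, it gives only the strict bound $\V^2(Z,Y)<M\sqrt K$, and we do not know the supremum. We have also not treated truncation levels with $D/n\to\gamma\in(0,1)$.

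\section{Appendix}

\emph{Proof of Proposition \ref{shape}.}
Since $Q$ is monotone and integrable, $u(1-u)|Q(u)|$ is at most $E|Y|$ and tends to zero at both ends of $(0,1)$. For any event $A$, the function $G_A$ is $1$-Lipschitz and vanishes at $0$ and $1$. Integration by parts gives
\begin{equation}\label{parts}
\Psi(A)=-8\int_0^1G_A(v)G_A'(v)Q(v)\,dv .
\end{equation}
In particular $\psi(u)=8u^2\int_u^1(1-v)Q(v)dv-8(1-u)^2\int_0^uvQ(v)dv$, and for almost every $u$,
\begin{equation}\label{deriv}
\psi'(u)=16\int_0^1k(u,v)Q(v)\,dv-8u(1-u)Q(u).
\end{equation}
As $k(u,v)\le u(1-u)$, we get $|\psi'|\le12E|Y|$, and $\psi'$ tends to zero at both ends.

We use the standard properties of least concave majorants \cite{RWD}. The function $h$ is the $L_2$ projection of $-\psi'$ onto the convex cone of nondecreasing functions, it obeys the same bound as $\psi'$, and $dh$ is carried by $\{\psi=\overline\psi\}$. Since $\overline\psi(0)=\overline\psi(1)=0$, we have $EW=0$ and
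\begin{equation}\label{green}
\overline\psi(u)=\int k(u,r)\,dh(r).
\end{equation}

(i) On an interval where $Q$ is constant, \eqref{psi} shows that $\psi$ is a nonnegative combination of $u^2$ and $(1-u)^2$, and so is convex. Replacing $\overline\psi$ by its chord on that interval gives another concave majorant. Hence $\overline\psi$ is affine there and $h$ is constant. It follows that $W=w(Y)$ almost surely, with $w(y)=h(\{F(y-)+F(y)\}/2)$ and $h$ extended to $[0,1]$ by its limits. By \eqref{layer}, \eqref{green} and Hoeffding's covariance identity,
\[
\V^2(W,Y)=\int\psi\,dh=\int\overline\psi\,dh=\iint k\,dh\,dh=M^2 .
\]
Since $\psi>0$ on $(0,1)$, the function $h$ is not zero and $M>0$.

(ii) The ratio $\psi(u)/u$ is continuous, positive on $(0,1)$, and tends to zero at both ends. Let $c$ be its maximum and $u_0$ its largest maximizer. Then $\overline\psi(u)\le cu$, with equality on $[0,u_0]$. The maximal interval of equality ends at a point where $\overline\psi=\psi$, so it is $[0,u_0]$. Thus $W$ takes its smallest value $-c$ with probability $u_0$. The upper end is symmetric.

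(iii) Let $\Delta=Q_n-Q$. By \eqref{deriv},
\[
|\psi_n'(u)-\psi'(u)|\le8u(1-u)\{|\Delta(u)|+2\|\Delta\|_1\}.
\]
Integration gives $|\psi_n(u)-\psi(u)|\le16\min(u,1-u)\|\Delta\|_1$, and shows that $\psi_n'\to\psi'$ in $L_1$. The derivatives are uniformly bounded, so they converge in $L_2$. Projection onto a closed convex cone is a contraction, so $h_n\to h$ in $L_2$. \hfill$\blacksquare$

\bigskip
The next lemma is the key to Theorem \ref{main}. It says that coefficients which interpolate $G_A^2$ with the kernel $k^2$ obey a simple bound when they are used with the kernel $k$. For an event $A$, write
\[
p(v)=P(A\mid U\le v),\qquad\widetilde p(v)=P(A\mid U>v),
\]
and, with $(1_{A'},U')$ an independent copy of $(1_A,U)$,
\begin{align*}
C_A(r)&=E\big[1_A(1-1_{A'})\,|1\{U\le r\}-1\{U'\le r\}|\big]\\
&=r(1-r)\{p(r)+\widetilde p(r)-2p(r)\widetilde p(r)\}.
\end{align*}

\begin{lemma}\label{interp}
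Let $S\subset(0,1)$ be finite, and let real numbers $\mu_s$ satisfy $\sum_{s\in S}\mu_sk(s,r)^2=G_A(r)^2$ for all $r\in S$. Then $\sum_{s\in S}\mu_sk(s,r)\le C_A(r)$ for all $r\in S$.
\end{lemma}

\emph{Proof.}
Write $S=\{s_1<\cdots<s_N\}$, $\tau(v)=(1-v)/v$ and $\tau_i=\tau(s_i)$. Fix $r=s_j$. For a function $\Gamma$ on $S$, define the linear functional
\begin{align*}
L\Gamma=\frac{\Gamma(r)}{r(1-r)}&+(1-r)\sum_{i=1}^{j-1}\frac{\Gamma(s_i)/s_i^2-\Gamma(s_{i+1})/s_{i+1}^2}{\tau_i+\tau_{i+1}}\\
&+r\sum_{i=j}^{N-1}\frac{\Gamma(s_{i+1})/(1-s_{i+1})^2-\Gamma(s_i)/(1-s_i)^2}{\tau_i^{-1}+\tau_{i+1}^{-1}} .
\end{align*}
The reflection $v\mapsto1-v$ exchanges the last two terms.

We first show that $L\{k(s,\cdot)^2\}=k(s,r)$ for $s\in S$. By reflection we may take $s\le r$. The ratio $k(s,v)^2/(1-v)^2$ is constant for $v\ge s$, so the second sum vanishes. Also $k(s,v)^2/v^2=s^2\tau(\max(s,v))^2$, so the first sum telescopes to $s^2\{\tau(s)-\tau(r)\}$. Therefore
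\[
L\{k(s,\cdot)^2\}=s^2\tau(r)+(1-r)s^2\{\tau(s)-\tau(r)\}=s(1-r)=k(s,r).
\]
By linearity, $\sum_s\mu_sk(s,r)=L(G_A^2)$.

Let $u=P(A)$, so that $G_A(v)/v=p(v)-u$. We claim that for $0<v<t<1$,
\begin{equation}\label{step}
\frac{\{p(v)-u\}^2-\{p(t)-u\}^2}{\tau(v)+\tau(t)}\le tp(t)\{1-p(t)\}-vp(v)\{1-p(v)\}.
\end{equation}
Both sides are unchanged when $A$ is replaced by its complement, so we may assume $p(v)\ge p(t)$. Put $x=tp(t)=P(A,\ U\le t)$. Then $vp(v)\le x\le u$, and hence
\[
p(v)+p(t)-2u\le\frac xv+\frac xt-2x=x\{\tau(v)+\tau(t)\}.
\]
The left side of \eqref{step} is therefore at most
\[
x\{p(v)-p(t)\}=x\{1-p(t)\}-x\{1-p(v)\}.
\]
Using $x\ge vp(v)$ in the last term proves \eqref{step}.

By \eqref{step} and telescoping, the first sum in $L(G_A^2)$ is at most $rp(1-p)$, where $p=p(r)$. By reflection, the second is at most $(1-r)\widetilde p(1-\widetilde p)$, where $\widetilde p=\widetilde p(r)$. Finally $G_A(r)=r(1-r)(p-\widetilde p)$, and so
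\[
L(G_A^2)\le r(1-r)\big\{(p-\widetilde p)^2+p(1-p)+\widetilde p(1-\widetilde p)\big\}=C_A(r).
\]
\hfill$\blacksquare$

\bigskip
\emph{Proof of Theorem \ref{main}.}
We first prove that for every event $A$,
\begin{equation}\label{cut}
\Psi(A)\le E\big\{1_A(1-1_{A'})\,|W-W'|\big\}.
\end{equation}

Suppose that $Y$ takes finitely many values, and let $T$ be the set of jumps of $Q$. By the proof of Proposition \ref{shape}, $dh$ is carried by $T_0=\{r\in T:\psi(r)=\overline\psi(r)\}$. The Brownian bridge covariance $k$ is strictly positive definite on $T$, and so is $k^2$ by the Schur product theorem. Hence
\[
\frac12\sum_{s,t\in T}\mu_s\mu_tk(s,t)^2-\sum_{s\in T}\mu_sG_A(s)^2
\]
has a minimizer $\mu$ subject to $\mu_s\ge0$ for $s\in T\setminus T_0$. No sign constraint is imposed on $T_0$. The first order conditions say that
\[
\sum_{s}\mu_sk(s,v)^2\ge G_A(v)^2\qquad(v\in T),
\]
with equality on $S=T_0\cup\{s:\mu_s\ne0\}$. We integrate this against $4\,dQ$ and use the fact that $\mu_s\ge0$ wherever $\psi(s)<\overline\psi(s)$. Together with \eqref{green}, this gives
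\[
\Psi(A)\le\sum_{s\in S}\mu_s\psi(s)\le\sum_{s\in S}\mu_s\overline\psi(s)=\int\sum_{s\in S}\mu_sk(s,r)\,dh(r)\le\int C_A(r)\,dh(r).
\]
The last step is Lemma \ref{interp}, which applies because $dh$ is carried by $S$. Since
\[
|W-W'|=\int|1\{U\le r\}-1\{U'\le r\}|\,dh(r)\quad\text{almost surely},
\]
we obtain \eqref{cut}.

For general $Y$, keep $U$ and $A$ fixed and approximate $Q$ in $L_1$ by quantile functions with finitely many values. The left side of \eqref{cut} converges by \eqref{parts}, and the right side by Proposition \ref{shape}(iii).

For real $Z$, apply \eqref{cut} to $A=\{Z\le z\}$ and integrate over $z$. By \eqref{layer} and symmetry,
\[
\V^2(Z,Y)\le E\{(Z'-Z)_+|W-W'|\}=\tfrac12E\{|Z-Z'|\,|W-W'|\}.
\]
In finite dimension, $\|x\|$ is a constant multiple of the average of $|\langle\omega,x\rangle|$ over unit vectors $\omega$. Both sides of the first inequality in \eqref{ineq} are linear in $\|Z-Z'\|$, so that inequality follows by averaging. In a separable Hilbert space we project onto finitely many coordinates and use dominated convergence. The second inequality in \eqref{ineq} is the Cauchy--Schwarz inequality.

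If $Z=a+Wb$, then $\V^2(Z,Y)=\|b\|M^2=M\sigma(Z)$. Conversely, assume equality and, without loss of generality, $EZ=0$. Then $\|Z-Z'\|=c|W-W'|$ almost surely, with $c=\sigma(Z)/M$. Let $b=E(WZ)/M^2$. Multiplying $\|Z-Z'\|^2=c^2(W-W')^2$ by $WW'$ and taking expectations gives $\|b\|=c$. Hence $E\|Z-Wb\|^2=\sigma^2(Z)-M^2\|b\|^2=0$. \hfill$\blacksquare$

\bigskip
\emph{Proof of Theorem \ref{closed}.}
The empirical quantile function $Q_n$ is constant on each interval $((i-1)/n,i/n)$, and therefore so is $h_n$. Hence $h_n$ is the isotonic regression of the averages of $-\psi_n'$ over these intervals. Steps 1 and 2 thus compute the variable $W$ of the empirical distribution.

The first $n-1$ empirical eigenfunctions span the same space as the centered curves. By affine independence, $\beta\mapsto(\langle\beta,X_i-\overline X\rangle)_{i\le n}$ maps this space bijectively onto the vectors with sum zero. The constraint in \eqref{opt} says that the image has empirical variance one. Theorem \ref{main}, applied to the empirical distribution, shows that the optimal images are $\pm\widehat{\bm W}/\widehat M$ and that the maximum is $\widehat M$. Step 3 inverts the map. This proves (i).

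Since $E|Y|<\infty$, we have $\|Q_n-Q\|_1\to0$ almost surely. Part (ii) follows from Proposition \ref{shape}(ii) and (iii), because $\psi(u)/u$ and $\psi(1-u)/u$ extend continuously to $[0,1]$ with value zero at $0$. \hfill$\blacksquare$

\bigskip
For the remaining proofs, assume Condition \ref{gauss} and put $m=n-1$. A fixed orthonormal basis identifies the vectors in $\mathbb R^n$ with sum zero with $\mathbb R^m$. Let $\XX:\HH\to\mathbb R^m$ be the map $\beta\mapsto(\langle\beta,X_i-\overline X\rangle)_i$ in this basis. Then $\XX\phi_j=\lambda_j^{1/2}z_j$, with $z_j$ independent $N(0,I_m)$. Let $g\sim N(0,I_m)$ be independent of the data, and put
\[
\bA=\XX\XX^*=\sum_j\lambda_jz_jz_j^T,\qquad\XX^+=\XX^*\bA^{-1},\qquad e=\XX^+g.
\]
The coordinates of $e$ in the $\Sigma$-orthonormal system $\lambda_j^{-1/2}\phi_j$ are $e_j=\lambda_jz_j^T\bA^{-1}g$.

We use Gordon's inequalities \cite{Gordon}, combined with Gaussian concentration, in the following form. If $0\le\alpha_j\le1$ and $a=\sum_j\alpha_j<\infty$, then with probability at least $1-2e^{-t^2/2}$, all unit vectors $x\in\mathbb R^m$ satisfy
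\begin{equation}\label{gordon}
\sqrt{(a-1)_+}-\sqrt m-t\le\Big\{\sum_j\alpha_j(z_j^Tx)^2\Big\}^{1/2}\le\sqrt a+\sqrt m+t.
\end{equation}

\begin{lemma}\label{deloc}
For each $f\in\HH$, $\langle e,f\rangle_\Sigma/\|e\|_\Sigma\toP0$.
\end{lemma}

\emph{Proof.}
Changing the sign of $z_j$ changes the sign of $e_j$ and of no other coordinate. Hence
\[
E\frac{\langle e,f\rangle_\Sigma^2}{\|e\|_\Sigma^2}=\sum_j\lambda_j\langle f,\phi_j\rangle^2\,E\frac{e_j^2}{\|e\|_\Sigma^2},
\]
and it suffices to show that each expectation on the right tends to zero. Fix $J\ge j$ and let
\[
\bZ=(z_1,\ldots,z_J),\quad\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_J),\quad\bA_0=\sum_{i>J}\lambda_iz_iz_i^T,\quad H=\bZ^T\bA_0^{-1}\bZ.
\]
By the Woodbury identity,
\[
(e_1,\ldots,e_J)^T=(I+H^{-1}\Lambda^{-1})^{-1}\zeta,\qquad\zeta=H^{-1}\bZ^T\bA_0^{-1}g .
\]
The vector $\zeta$ is spherically symmetric, since the law of $\bZ$ is invariant under right multiplication by orthogonal matrices. For unit $x$, the Cauchy--Schwarz inequality gives $x^THx\ge|\bZ x|^4/\tr(\bZ^T\bA_0\bZ)$. Here $\bZ^T\bZ/m\toP I_J$, and the denominator has mean at most $Jm\tr\Sigma$. Thus $\|H^{-1}\|=O_P(1/m)$, and $E(e_j^2/\sum_{i\le J}e_i^2)\to1/J$. Since $J$ is arbitrary, the lemma follows. \hfill$\blacksquare$

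\begin{lemma}\label{noise}
Along any subsequence on which $\nu_n\to\nu\in[0,\infty]$, we have $\|e\|_\Sigma^2\toP\nu$.
\end{lemma}

\emph{Proof.}
We follow the usual leave-one-out argument of random matrix theory. For fixed $\varepsilon\in[0,1)$, choose $\kappa$ so that $\pi_j=\lambda_j/(\lambda_j+\kappa)$ satisfies $\sum_j\pi_j=(1-\varepsilon)m$. Put
\[
q(\varepsilon)=\frac1m\sum_j\pi_j^2,\qquad\bB=\bA+\varepsilon m\kappa I,\qquad\bC_\varepsilon=\bB^{-1}\Big(\sum_j\lambda_j^2z_jz_j^T\Big)\bB^{-1}.
\]
Then $q(0)=q_n$ and $\|e\|_\Sigma^2=g^T\bC_0g$. Dividing all $\lambda_j$ by $\kappa$ leaves $\bC_\varepsilon$ unchanged, so in Steps 1 and 2 we take $\kappa=1$. The positive constants $c,C$ do not depend on $j$ or $m$.

\emph{Step 1. If $q(\varepsilon)\to q<1$, then $\tr\bC_\varepsilon\toP q/(1-q)$.}
Let $\bB_j=\bB-\lambda_jz_jz_j^T$. For each $j$ and all large $m$,
\begin{equation}\label{lower}
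P(\bB\succeq\bB_j\succeq cmI)\ge1-2e^{-cm}.
\end{equation}
This is obvious if $\varepsilon>0$. If $\varepsilon=0$, apply \eqref{gordon} to $\alpha_i=\pi_i(2-\pi_i)\le\min(1,2\lambda_i)$, $i\ne j$, whose sum is at least $(2-q_n)m-1$.

Define
\[
a_j=z_j^T\bB_j^{-1}z_j,\quad b_j=mz_j^T\bB_j^{-2}z_j,\quad t_1=\tr\bB^{-1},\quad t_2=m\tr\bB^{-2}.
\]
On the event in \eqref{lower}, $t_1$ and $t_2$ are bounded. By eigenvalue interlacing they change by $O(1/m)$ when $\bB$ is replaced by $\bB_j$. Since $z_j$ is independent of $\bB_j$, Bernstein's inequality gives, for each $\delta>0$ and all large $m$,
\begin{equation}\label{loo}
\sup_jP(|a_j-t_1|+|b_j-t_2|>\delta)\le Ce^{-c_\delta m}.
\end{equation}
We have $\bB^{-1}z_j=\bB_j^{-1}z_j/(1+\lambda_ja_j)$. Taking the traces of $\bB^{-1}\bB$, $\bB^{-2}\bB$ and $\bC_\varepsilon$ gives
\begin{align}
1&=\frac1m\sum_j\frac{\lambda_ja_j}{1+\lambda_ja_j}+\varepsilon t_1,\label{id1}\\
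t_1&=\frac1m\sum_j\frac{\lambda_jb_j}{(1+\lambda_ja_j)^2}+\varepsilon t_2,\qquad
\tr\bC_\varepsilon=\frac1m\sum_j\frac{\lambda_j^2b_j}{(1+\lambda_ja_j)^2}.\label{id2}
\end{align}

Call $j$ exceptional if $|a_j-t_1|+|b_j-t_2|>\delta$. At most $2m$ indices have $\lambda_j>1$, so by \eqref{loo} none of them is exceptional with probability tending to one. For $\lambda_j\le1$, the three summands equal $\lambda_jz_j^T\bB^{-1}z_j$, $m\lambda_jz_j^T\bB^{-2}z_j$ and $m\lambda_j^2z_j^T\bB^{-2}z_j$. When $\bB\succeq cmI$, each is at most $C\pi_j|z_j|^2/m$. By \eqref{loo}, the Cauchy--Schwarz inequality and $\sum_j\pi_j\le m$,
\[
E\Big[\frac1m\sum_j\pi_j\big(1+|z_j|^2/m\big)1\{j\text{ exceptional}\}\Big]\to0 .
\]
Thus exceptional indices contribute $o_P(1)$ to each normalized sum. The same is true when $a_j$ and $b_j$ are replaced by bounded nonnegative quantities.

Let $\Phi(t)=m^{-1}\sum_j\lambda_jt/(1+\lambda_jt)+\varepsilon t$. By \eqref{id1} and monotonicity,
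\[
\Phi((t_1-\delta)_+)\le1+o_P(1),\qquad\Phi(t_1+\delta)\ge1-o_P(1).
\]
On the other hand $\Phi(1)=1$, and
\[
\frac{\Phi(t)-1}{t-1}=\frac1m\sum_j\frac{\lambda_j}{(1+\lambda_j)(1+\lambda_jt)}+\varepsilon\ge\frac{1-q(\varepsilon)}{\max(1,t)} .
\]
Since $\delta$ is arbitrary, $t_1\toP1$. We may now replace $(a_j,b_j)$ by $(1,t_2)$ in \eqref{id2}. For a nonexceptional index the error is at most $C\pi_j(\delta+|t_1-1|)$. This gives $1=t_2(1-q)+o_P(1)$ and $\tr\bC_\varepsilon=t_2q+o_P(1)$, which proves Step 1.

\emph{Step 2. The case $\nu<\infty$.}
Take $\varepsilon=0$, so that $\tr\bC_0\toP\nu$. The conditional variance of $g^T\bC_0g$ is at most $2\|\bC_0\|\tr\bC_0$. It therefore suffices to prove $\|\bC_0\|=O_P(1/m)$.

Since $q<1$, there is a constant $\ell\ge1$ such that $\mathcal J=\{j:\lambda_j>\ell\}$ has at most $q_nm(1+1/\ell)^2\le(1-c)m$ elements. For a unit vector $x$, put $\gamma_j=\lambda_jz_j^T\bA^{-1}x$. Then $x^T\bC_0x=\sum_j\gamma_j^2$ and $\sum_j\gamma_jz_j=x$. By \eqref{lower},
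\[
\sum_{j\notin\mathcal J}\gamma_j^2\le\ell\|\bA^{-1}\|=O_P(1/m).
\]
The matrix $\bA_1=\sum_{j\notin\mathcal J}\lambda_jz_jz_j^T$ has norm $O_P(m)$ by \eqref{gordon}, because $\sum_{j\notin\mathcal J}\lambda_j\le(1+\ell)m$. So $\sum_{j\in\mathcal J}\gamma_jz_j=x-\bA_1\bA^{-1}x$ has norm $O_P(1)$, uniformly in $x$. By \eqref{gordon} applied to the transpose, the matrix $(z_j)_{j\in\mathcal J}$ has smallest singular value at least $c\sqrt m$ with probability tending to one. Hence $\sum_{j\in\mathcal J}\gamma_j^2=O_P(1/m)$ uniformly in $x$, as required.

\emph{Step 3. The case $\nu=\infty$.}
Fix $\varepsilon\in(0,1/2)$. Passing from $0$ to $\varepsilon$ lowers every $\pi_j$, and lowers their sum by $\varepsilon m$. Hence $q_n-2\varepsilon\le q(\varepsilon)\le1-\varepsilon$, where $q_n\to1$. Since $\bA^{-2}\succeq\bB^{-2}$, Step 1 applied along further subsequences gives
\[
\tr\bC_0\ge\tr\bC_\varepsilon\ge\frac{1-2\varepsilon}{2\varepsilon}-o_P(1).
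\]
Thus $\tr\bC_0\toP\infty$. Finally,
\[
E\{\exp(-g^T\bC_0g)\mid\bC_0\}=\det(I+2\bC_0)^{-1/2}\le(1+2\tr\bC_0)^{-1/2},
\]
so $g^T\bC_0g\toP\infty$. \hfill$\blacksquare$

\bigskip
\emph{Proof of Theorem \ref{asym}.}
The curves are affinely independent almost surely, and the responses are not all equal with probability tending to one. By Theorem \ref{closed}, $\widehat\eta_n=\XX^+y$, where $y\in\mathbb R^m$ represents $\widehat{\bm W}/\widehat M$ and $|y|^2=n$. With $Y_i=Q(U_i)$ and $W_i=h(U_i)$,
\[
\frac1n\sum_i(\widehat W_i-W_i)^2=\int_0^1\{h_n(u)-h(U_{(\lceil nu\rceil)})\}^2du\to0\quad\text{almost surely}.
\]
Here we used Proposition \ref{shape}(iii) and the fact that $h$ is bounded and almost everywhere continuous. Let $\Xi=(\XX\eta_1,\ldots,\XX\eta_K)$, and write $y=\Xi\widehat\theta+y_\perp$ with $\Xi^Ty_\perp=0$. By the law of large numbers,
\[
\widehat\theta\toP\theta=E(W\xi)/M,\qquad|y_\perp|^2/n\toP1-\rho^2 .
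\]

The residual curves $X_i-EX-\sum_l\xi_{il}\Sigma\eta_l$ are i.i.d.\ centered Gaussian. By \eqref{model} they are independent of all the pairs $(\xi_i,Y_i)$. Given these pairs, $y$ and $\Xi$ are fixed, and $O\XX$ has the same law as $\XX$ for every orthogonal matrix $O$ with $O\Xi=\Xi$. Since $(O\XX)^+=\XX^+O^T$, averaging over such $O$ shows that $\widehat\eta_n$ has the law of
\[
\XX^+\big(\Xi\widehat\theta+|y_\perp|\,g_\perp/|g_\perp|\big),\qquad g_\perp=g-\Xi(\Xi^T\Xi)^{-1}\Xi^Tg .
\]
We have $(\Xi^T\Xi)^{-1}\Xi^Tg\toP0$ and $|g_\perp|^2/n\toP1$. In terms of the orthogonal projection $\Pi=\XX^+\XX$, the last display is therefore
\begin{equation}\label{rep}
\sum_{l=1}^K\{\theta_l+o_P(1)\}\Pi\eta_l+\big\{\sqrt{1-\rho^2}+o_P(1)\big\}e .
\end{equation}

The sum in \eqref{rep} is bounded in probability in $\HH$. Also $\|e\|^2=g^T\bA^{-1}g\ge|g|^4/g^T\bA g$, and $E(g^T\bA g)=m\tr\Sigma$. Since $\rho<1$, the first assertion follows.

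The function $\eta_l-\Pi\eta_l$ lies in the null space of $\widehat\Sigma$, so
\[
\|\eta_l-\Pi\eta_l\|_\Sigma^2\le\|\Sigma-\widehat\Sigma\|\,\|\eta_l\|^2\toP0.
\]
Thus the sum in \eqref{rep} converges in $\|\cdot\|_\Sigma$ to $\sum_l\theta_l\eta_l$, which has norm $\rho$. Consider a subsequence on which $\nu_n\to\nu\in[0,\infty]$. If $\nu<\infty$, Lemmas \ref{deloc} and \ref{noise} give
\[
\langle\widehat\eta_n,\eta_l\rangle_\Sigma\toP\theta_l,\qquad\|\widehat\eta_n\|_\Sigma^2\toP\rho^2+(1-\rho^2)\nu .
\]
If $\nu=\infty$, the last term of \eqref{rep} dominates and the same lemmas give $R_n\toP0$. Every subsequence has a further subsequence of one of these two kinds, which proves the second assertion. \hfill$\blacksquare$

\bigskip
\emph{Proof of Corollary \ref{cor}.}
(i) Since $0<\rho<1$, we have $R_n\toP1$ if and only if $q_n\to0$. Put $\pi_j=\lambda_j/(\lambda_j+\kappa_n)$ and $r_J=\sum_{i>J}\lambda_i$.

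Suppose that $J\lambda_J/r_J\to0$, and take $J=\lceil\varepsilon m\rceil$. Then $m\ge r_J/(\lambda_J+\kappa_n)=\pi_Jr_J/\lambda_J$, so $\pi_J\to0$. Hence $q_n\le J/m+\pi_J\to\varepsilon$, and $\varepsilon>0$ is arbitrary.

Conversely, suppose that $q_n\to0$, and take $m=2J$. Then $\pi_J^2\le2q_n\to0$. Also $2J=\sum_j\pi_j\le J+r_J/\kappa_n$, so $J\lambda_J/r_J\le\lambda_J/\kappa_n=\pi_J/(1-\pi_J)\to0$.

(ii) Since $\kappa_n\to0$, approximating the sums by integrals gives $q_n\to I_2/I_1$, where $I_l=\int_0^\infty(1+x^\alpha)^{-l}dx$. Integration by parts gives $I_1=\alpha(I_1-I_2)$, so $\nu_n\to\alpha-1$. \hfill$\blacksquare$

\end{document}
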